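# The Value of Task Structure in Repeated Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who learns a Markov Persuasion Process from partial feedback must pay to find out what receivers would have earned by disobeying. Over $m$ episodes this forces regret or persuasiveness violation of order $m^{2/3}$, and existing meta-learning guarantees stay at that order however many similar tasks have been seen. In this work, we determine when experience across tasks removes this barrier. We attach to each family of tasks an explicit two-point quantity, its *counterfactual modulus*. For every regular family, which includes every compact family avoiding a fixed null set, the modulus is the optimal cost for a sender who knows the family, up to an additive $\sqrt m$ and factors polynomial in the model parameters and in logarithms. One algorithm attains this cost without knowing the family, for tasks in arbitrary order. It needs $H\sqrt m$ tasks, where $H$ is the metric entropy of the candidate families, and this number cannot be improved in general. Every exponent between $1/2$ and $2/3$ occurs. Tasks of arbitrarily small variance can cost $m^{2/3}$, while widely dispersed tasks driven by a few generic latent factors cost only $\sqrt m$.

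## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), an informed sender commits to a signaling policy in order to steer a self-interested receiver. A recommendation is persuasive if the receiver prefers it to every alternative. To check this, the sender must know the receiver's payoffs for actions that he does not recommend. A platform that knows how users rate the items it suggests may know nothing about how they would have rated the others.

This is the central difficulty in learning a *Markov Persuasion Process* (MPP) from partial feedback. Bacchiocchi et al. (2024) show that regret $m^{\alpha}$ over $m$ episodes comes with violation $m^{1-\alpha/2}$, and that this trade-off is tight. The larger of the two is therefore of order at least $m^{2/3}$, whereas full feedback allows $\sqrt m$.

A sender rarely faces only one such problem. Turna, Yorulmaz and Başar (2026) introduced *meta-persuasion*, in which he meets $T$ related tasks in sequence, and measured their similarity by the variance of their parameters. Their partial-feedback algorithm explores afresh in each task. Its regret bound contains a term $m^{\alpha}$ and its violation bound a term $m^{1-\alpha/2}$, whatever the variance and whatever $T$. This leaves open the question:

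> *Which kinds of shared structure let a sender beat $m^{2/3}$, by how much, and after how many tasks?*

We answer all three parts. What matters is how well the payoffs a sender observes while persuading optimally predict the ones he does not observe. We measure this by the *counterfactual modulus* $\Gamma(\mathcal K)$ of a task family $\mathcal K$. Calling the larger of task-averaged regret and violation the *cost*, we prove the following.

1. On every regular family $\mathcal K$, even a sender who knows the task distribution can be forced to pay order $\Gamma(\mathcal K)$, up to an additive $\sqrt m$ (Theorem 3.1).
2. A sender who knows only that $\mathcal K$ lies in a class of metric entropy $H$ pays $\widetilde O(\sqrt m+\Gamma(\mathcal K))$ once $T\ge H\sqrt m$. His guarantee extends to all $T$ and to tasks that are merely close to $\mathcal K$, and it is never worse than $\widetilde O(m^{2/3})$ (Theorem 4.1).
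3. The price of not knowing the family, $m^{2/3}(H/T)^{1/3}$, is unavoidable in general (Theorem 4.2).

These results are statistical. Unlike the algorithm of Turna et al. (2026), ours does not run in polynomial time, and it needs a policy that reaches every part of the MPP (Assumption 2.1). Our bounds hold in expectation. We do not optimize the dependence on the size of the MPP, and we do not study costs below $\sqrt m$.

### 1.1 Related Work

The algorithmic study of persuasion goes back to Dughmi and Xu (2016). Online persuasion against unknown receiver types was introduced by Castiglioni et al. (2020), and Bernasconi et al. (2023) obtained its optimal rate in the horizon. Recent work treats biased receivers (Pan et al., 2026), privately informed receivers (Vurankaya and Topcu, 2026) and unknown beliefs (Li and Lin, 2026). Each of these concerns a single task.

MPPs were introduced by Wu et al. (2022), whose sender knows the receivers' rewards. Bacchiocchi et al. (2024) removed this assumption. The closest work to ours is Turna et al. (2026), whose multi-task protocol and performance metrics we adopt. We do not require tasks to be i.i.d. or variances to be known.

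Methodologically, gradient-based meta-learning (Khodak et al., 2019, 2023) improves the coefficient of $\sqrt m$ when task optima cluster. Our outer loop is instead based on randomly timed cross-task exploration (Brunskill and Li, 2015), combined with exponential weights over candidate structures as in Azizi et al. (2022) and Duong et al. (2024). The last of these learns a shared subspace in linear bandits using exploration phases of a fixed length. We give these phases a heavy-tailed length, an idea related to multi-scale change detection (Auer et al., 2019). Our inner loop borrows from reward-biased estimation (Kumar and Becker, 1982) and from geometric pricing in online packing (Awerbuch et al., 1993).

The modulus is in the tradition of Donoho and Liu (1991) and of the decision-estimation coefficient (Foster et al., 2021). The pairs of tasks that it detects resemble self-confirming equilibria (Fudenberg and Levine, 1993) and the decoys of Slivkins et al. (2025), except that here the mistake concerns an unobserved constraint.

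## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. Tasks are indexed by $t\in[T]$ and episodes by $i\in[m]$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $|X|,|\Omega|,|A|$, $\ln(2mT)$, and the parameters $1/p$ and $\beta$ defined below.

### 2.1 Markov Persuasion Processes

The states $X$ are split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. The outcome set $\Omega$ and the action set $A$ are finite. A *task* $\theta$ is the vector that lists, for every nonterminal state, the prior $\mu(\omega|x)$, the probabilities $P(x'|x,\omega,a)$ of moving to the next layer, and the mean rewards $u^s(x,\omega,a)$ and $u^r(x,\omega,a)$ of the sender and the receiver. All tasks form a compact convex set $\Theta\subset[0,1]^D$, where $L\le D\le 4|X|^2|\Omega||A|$.

**Protocol 1** (One episode with partial feedback)

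1. The sender commits to a policy $\phi:X\times\Omega\to\Delta(A)$.
2. For $j=0,\dots,L-1$, he observes $\omega_j\sim\mu(\cdot|x_j)$ and recommends $a_j\sim\phi(\cdot|x_j,\omega_j)$. A new receiver plays $a_j$, and $x_{j+1}\sim P(\cdot|x_j,\omega_j,a_j)$.
3. He observes the trajectory and, for the visited triples only, independent rewards in $[0,1]$ with means $u^s$ and $u^r$.

Let $q^{\theta,\phi}(x,\omega,a)$ be the probability of visiting a triple. The *value* and the *violation* of $\phi$ are

$$
U_\theta(\phi)=\sum_{x,\omega,a}q^{\theta,\phi}(x,\omega,a)\,u^s(x,\omega,a),
$$

$$
W_\theta(\phi)=\sum_{x,a}\max_{a'}\sum_\omega q^{\theta,\phi}(x,\omega,a)\big(u^r(x,\omega,a')-u^r(x,\omega,a)\big).
$$

Both lie in $[0,L]$. The benchmark is $\mathrm{OPT}(\theta)=\max\{U_\theta(\phi):W_\theta(\phi)=0\}$. Always recommending the receiver's best action is feasible.

A prior coordinate of $\theta$ is *observed* when its state is visited, and any other coordinate is observed when its triple is visited. Each observation gives an unbiased sample in $[0,1]$. Let $q^{\theta,\phi}(c)$ be the probability that coordinate $c$ is observed in an episode. The *on-path seminorm* is defined by

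$$
\|v\|_{\theta,\phi}^2=\sum_c q^{\theta,\phi}(c)\,v_c^2\ \le\ \|v\|^2 .
$$

### 2.2 Meta-Learning Across Repeated Games

The sender plays $m$ episodes in each of the tasks $\theta^1,\dots,\theta^T$, which are arbitrary and fixed in advance. Upper bounds extend to random sequences by conditioning. The task-averaged regret and violation are

$$
R_m^T=\frac1T\,\mathbb E\sum_{t,i}\big(\mathrm{OPT}(\theta^t)-U_{\theta^t}(\phi_i^t)\big),\qquad
V_m^T=\frac1T\,\mathbb E\sum_{t,i}W_{\theta^t}(\phi_i^t).
$$

The *cost* is $\max\{R_m^T,V_m^T\}$.

A *family* is a nonempty compact set $\mathcal K\subseteq\Theta$. It may be a finite set of task types, a linear model or a curved manifold. Its fit to the sequence is measured by

$$
\rho(\mathcal K)^2=\frac1T\sum_t\operatorname{dist}(\theta^t,\mathcal K)^2 .
$$

The sender is given a class $\mathfrak F$ of candidate families. We say that $\mathfrak F$ has *entropy* $H\ge1$ if at most $e^H$ of its members can be pairwise more than $m^{-1/2}$ apart in Hausdorff distance. The class of all families has finite entropy.

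**Assumption 2.1.** The sender knows a policy $\phi_0$ and a number $p>0$ such that $q^{\theta^t,\phi_0}(x,\omega,a)\ge p$ for all tasks and all triples with $x$ nonterminal.

If all prior and transition entries are at least $p_1$, the uniform policy satisfies this with $p=p_1^2/|A|$.

## 3 The Counterfactual Modulus of a Task Family

### 3.1 Definition

Fix a parameter $\beta\ge2$. Given a *price* $\nu\ge\beta$ on violation, let

$$
J^\nu_\theta(\phi)=U_\theta(\phi)/\nu-W_\theta(\phi).
$$

Let $\Phi(\theta)$ be the set of policies that maximize $J_\theta^\nu$ for some $\nu\ge\beta$. For the regular families of Section 3.2, these are exactly the optimal persuasive policies.

**Definition 3.1.** The *counterfactual modulus* of $\mathcal K$ at resolution $\varepsilon>0$ is

$$
\Gamma_\varepsilon(\mathcal K)=\sup_{\substack{\theta\ne\theta'\in\mathcal K\\ \phi\in\Phi(\theta')}}
\min\left\{\frac1{\|\theta-\theta'\|^2},\ \
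\frac{m\,\big(W_\theta(\phi)-W_{\theta'}(\phi)\big)_+}{1+\|\theta-\theta'\|^2_{\theta',\phi}/\varepsilon^2}\right\},
$$

with value $0$ for a singleton. We write $\Gamma(\mathcal K)$ when $\varepsilon=m^{-1/2}$.

To interpret $\Gamma$, suppose that the sender believes $\theta'$ while the truth is $\theta$. The first term is the number of deliberate experiments needed to expose the error. The second is the unforeseen violation he accumulates by playing $\phi$ until his own observations expose the error or the task ends. He must pay one of the two.

Put $G=3L\sqrt D$. The modulus is nondecreasing in $\varepsilon$, and

$$
\Gamma_{2\varepsilon}\le4\Gamma_\varepsilon,\qquad \Gamma_\varepsilon\le\sup_{\delta>0}\min\{\delta^{-2},Gm\delta\}=(Gm)^{2/3}.\tag{1}
$$

The second bound holds because $W_\theta(\phi)$ is $G$-Lipschitz in $\theta$ (Lemma A.1).

### 3.2 A Lower Bound for Every Regular Family

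**Definition 3.2.** A family $\mathcal K$ is *$\beta$-regular* if two conditions hold.

(i) Each $\theta\in\mathcal K$ has an optimal persuasive occupancy measure $q^\star_\theta$ such that, for all $\phi$,

$$
\mathrm{OPT}(\theta)-U_\theta(\phi)+\beta W_\theta(\phi)\ \ge\ \|q^{\theta,\phi}-q^\star_\theta\|_1/\beta .\tag{2}
$$

(ii) Every coordinate that is not constant on $\mathcal K$ stays in $[1/\beta,\,1-1/\beta]$.

Condition (i) is a quantitative form of uniqueness of the optimum. No convexity or smoothness of $\mathcal K$ is required, and regularity is typical in the following sense.

**Lemma 3.1.** There is a closed subset of $\Theta$, of measure zero in the affine hull of $\Theta$, such that every family avoiding it is $\beta$-regular for some $\beta$. The tasks of such a family satisfy Assumption 2.1 for a common $p$.

**Theorem 3.1.** Let $\mathcal K$ be $\beta$-regular. There is a distribution on at most two tasks of $\mathcal K$, with Bernoulli rewards, with the following property. If tasks are drawn i.i.d. from it, then for every $T$ and every sender, even one who knows the distribution,

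$$
\max\{R_m^T,V_m^T\}\ \ge\ \frac{\Gamma(\mathcal K)}{2560\,G\beta^3}-\sqrt m .
$$

Both statements are proved in Appendix B.

## 4 The Meta-Learning for Unknown Task Families

### 4.1 Estimators and Confidence Bounds

Set $\ell=4\ln(8DmT)$ and $Q=32D\ell^2/p$. Before episode $i$ of a task, let $n_{i,c}$ count the observations of coordinate $c$ in that task, and let $\bar\theta_{i,c}$ be their mean, or $0$ if there are none. The *confidence box* is

$$
\mathcal B_i=\{\theta\in\mathbb R^D:\ |\theta_c-\bar\theta_{i,c}|\le b_{i,c}\ \text{for all }c\},\qquad b_{i,c}=\sqrt{\ell/\max\{1,n_{i,c}\}} .
$$

The box always intersects $\Theta$. It uses data from the current task only, and earlier tasks enter through the choice of a family.

### 4.2 Learning Within a Task

Call a triple $(\mathcal K,\varepsilon,N)$ *admissible* if $\varepsilon\ge m^{-1/2}$ and $N\ge m\varepsilon+\Gamma_\varepsilon(\mathcal K)$.

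**Algorithm 1** (Priced Optimistic Policy Search)

*Require:* an admissible triple $(\mathcal K,\varepsilon,N)$ and, in each episode, a price $\nu\ge\beta$.

1. Play $\phi_0$ until it has been played at least $9QN$ times in this task, or the task ends.
2. In each remaining episode $i$, choose $\theta'\in\mathcal K$ and a policy $\phi$ to maximize
$$
J^\nu_{\theta'}(\phi)-\frac{12GN}{m\varepsilon^2}\operatorname{dist}(\theta',\mathcal B_i)^2 .
$$
Commit to $\phi$, and record the *planned violation* $\hat w=W_{\theta'}(\phi)$.

A learned family is never exactly right, which explains two features of this rule. First, the true task may lie outside $\mathcal K$, so the box enters as a penalty. Second, $\mathrm{OPT}$ is discontinuous: an arbitrarily small error in $u^r$ can make the optimal policy look unpersuasive. We therefore put a price on violation, and raise it whenever too much violation has been planned.

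### 4.3 Learning Across Tasks

Let

$$
\varepsilon_0=\max\big\{m^{-1/2},\ (H/(mT))^{1/3}\big\},\qquad n_0=m\varepsilon_0,\qquad H_0=m\varepsilon_0^3T\ \ge H .
$$

If $H>T$, the algorithm is run with $\mathfrak F=\{\Theta\}$ and $H=1$. We may thus assume that $\varepsilon_0\le m^{-1/3}$.

A *level* is a power of two $N\in[1,4Gm^{2/3}]$. For each level $N$ and each $\varepsilon\in\{\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots\}$ with $\varepsilon\le m^{-1/3}$, consider the families $\mathcal K\in\mathfrak F\cup\{\Theta\}$ for which $(\mathcal K,\varepsilon,N)$ is admissible. Choose a maximal collection of them that are pairwise more than $m^{-1/2}$ apart, including $\Theta$ whenever it qualifies. The resulting pairs $(\mathcal K,\varepsilon)$ form the set $\mathcal G_N$ of *experts* of level $N$. The *budget* of level $N$ is $B_N=16000\,G^2Q\ell^2NT$.

**Algorithm 2** (Audited Meta-Persuasion)

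Give every expert weight $1$. For $t=1,\dots,T$:

1. Let $N_t$ be the smallest level whose experts have total weight at least $e^{-16H_0-\ell}$. If this level is new, set $\nu=\beta$ and set a counter to zero.
2. Draw $(\mathcal K_t,\varepsilon_t)$ from $\mathcal G_{N_t}$ with probability proportional to its weight.
3. *Audit.* Draw $\xi_t$ uniformly from $(0,1]$ and play $\phi_0$ for $n_t=\min\{m,\lceil n_0/\xi_t\rceil\}$ episodes. With $\mathcal B$ the resulting box, set $Z_t(\mathcal K)=\mathbf 1\{\operatorname{dist}(\mathcal K,\mathcal B)^2\ge1/n_t\}$. We say that $\mathcal K$ is *rejected* if $Z_t(\mathcal K)=1$.
4. Finish the task with Algorithm 1. Use $(\mathcal K_t,\varepsilon_t,N_t)$ if $\mathcal K_t$ was not rejected, and $(\Theta,m^{-1/3},2Gm^{2/3})$ otherwise. Add each planned violation to the counter. Whenever the counter reaches $B_{N_t}$, double $\nu$ and reset the counter.
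5. Multiply the weight of every expert $(\mathcal K,\varepsilon)$, at every level, by $\exp\big(-(\varepsilon_0/\varepsilon)^2Z_t(\mathcal K)\big)$.

By (1), the second triple in Step 4 is admissible, and $(\Theta,\varepsilon_0)$ is an expert of the top level. This expert is never rejected, so Step 1 is well defined.

The random audit length is the key to the rate. Audits of one fixed length $n$, performed with probability $\gamma$, lead to a bound of the form $\gamma n+m/\sqrt n+mH/(\gamma T)$, which is at least $m^{3/4}(H/T)^{1/4}$. Our audit has expected length only $\widetilde O(n_0)$, yet it rejects a family at distance $d$ with probability of order $n_0d^2$, at all relevant scales at once. The single bit $Z_t(\mathcal K)$ thus estimates the squared distance, which is the quantity Algorithm 1 pays for.

**Theorem 4.1.** Let $\mathfrak F$ have entropy $H$, and let the task sequence satisfy Assumption 2.1. Simultaneously for all $\mathcal K\in\mathfrak F$, Algorithm 2 attains

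$$
\max\{R_m^T,V_m^T\}\le\widetilde O\Big(\min\big\{m^{2/3},\ m\varepsilon+\Gamma_\varepsilon(\mathcal K)\big\}\Big),
\qquad
\varepsilon=\max\Big\{\rho(\mathcal K),\ \frac1{\sqrt m},\ \Big(\frac H{mT}\Big)^{1/3}\Big\}.
$$

In particular, if all tasks lie in some $\mathcal K\in\mathfrak F$ and $T\ge H\sqrt m$, the cost is $\widetilde O(\sqrt m+\Gamma(\mathcal K))$.

The proof is in Appendix A. Regularity is not needed here, and the hidden factor does not depend on $H$. Together with Theorem 3.1, the result says that on every regular family the meta-learner matches a sender who is told the family in advance, up to the hidden factor and an additive $\sqrt m$. If $\mathfrak F$ is the class of all families, this holds for large $T$ with no structural knowledge at all.

Next, we show that the number of tasks cannot be reduced.

**Theorem 4.2.** Let $H$ be a positive integer with $H\le\min\{T,m^{1/4}\}$, and let $L=1$, $|\Omega|=|A|=2$, $p=1/8$ and $\beta=8$. There is a class of $2^H$ regular families, each with $\Gamma_\varepsilon\le64\sqrt m$ for all $\varepsilon$, such that every sender has

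$$
\max\{R_m^T,V_m^T\}\ge\frac1{610}\,m^{2/3}(H/T)^{1/3}
$$

on some task sequence contained in one of the families.

### 4.4 Consequences

We first settle what variance is worth under partial feedback. Only the receivers' rewards need to be similar.

**Corollary 4.1.** Consider the sequences that satisfy Assumption 2.1 and $\frac1T\sum_t\|u^{r,t}-\bar u^r\|^2\le\iota^2$, where $\bar u^r$ is the average of the tables $u^{r,t}$. The other parameters are arbitrary. Without knowing $\iota$, Algorithm 2 attains cost

$$
\widetilde O\Big(\sqrt m+\min\big\{m^{2/3},\ \iota m+m^{2/3}T^{-1/3}\big\}\Big).
$$

This order is minimax optimal, already for $L=1$ and $|\Omega|=|A|=2$.

A variance bound therefore helps only when $\iota\ll m^{-1/3}$. Latent structure helps even when the variance is of constant order.

**Corollary 4.2.** Suppose that all tasks lie in an unknown family $\{\theta_0+Mz:z\in[0,1]^k\}\subseteq\Theta$, with $k\le|\Omega|$, throughout which Assumption 2.1 holds. For $\pi:\Omega\to A$, let $M_\pi$ consist of the rows of $M$ for the coordinates $u^r(x_0,\omega,\pi(\omega))$, $\omega\in\Omega$. Let $\sigma$ be the least singular value among all the $M_\pi$. Then $\sigma>0$ for almost every choice of the receiver rows of $M$, and Algorithm 2 attains cost

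$$
\widetilde O\big((1+1/\sigma)(\sqrt m+m^{2/3}T^{-1/3})\big).
$$

After $\sqrt m$ such tasks, partial feedback thus achieves the single-task rate of full feedback. For convex families, there is an exact criterion.

**Corollary 4.3.** Let $\mathcal K$ be convex and regular, and suppose that all the $q_\theta^\star$ have the same support. Call a coordinate *on-path* if optimal play observes it with positive probability. If any two tasks of $\mathcal K$ that agree on the on-path coordinates have the same $q^\star$, then $\Gamma(\mathcal K)=O(\sqrt m)$. Otherwise $\Gamma(\mathcal K)\asymp m^{2/3}$. The constants depend on $\mathcal K$.

Theorem 4.2 is proved in Appendix B and the corollaries in Appendix C.

## 5 Results for the Judge–Prosecutor Example

The modulus can be computed in the example of Kamenica and Gentzkow (2011). There is one layer, and the defendant is guilty with probability $1/4$. For $y,h\in[0,1/8]$, the task $\theta(y,h)$ has the following mean rewards, with rows (guilty, innocent) and columns (convict, acquit):

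$$
u^s=\begin{pmatrix}\frac34-y&\frac14\\[2pt] \frac34&\frac14\end{pmatrix},\qquad
u^r=\begin{pmatrix}\frac34&\frac14+h\\[2pt] \frac14&\frac34\end{pmatrix}.
$$

Write $\alpha=q(\text{guilty},\text{acquit})$, $\chi=q(\text{innocent},\text{convict})$ and $\chi_h=\frac14-\frac h2$. The value is $\frac14+(\frac12-y)(\frac14-\alpha)+\frac\chi2$. The recommendation to convict contributes $\big(\frac12(\chi-\chi_h)+(\frac12-h)\alpha\big)_+$ to the violation. The optimum is therefore $\alpha=0$, $\chi=\chi_h$, and every policy satisfies

$$
\mathrm{OPT}-U+2W\ \ge\ \tfrac38\alpha+\tfrac12|\chi-\chi_h| .\tag{3}
$$

Since $\|q-q^\star\|_1=2\alpha+2|\chi-\chi_h|$, every family of these tasks is $8$-regular. The uniform policy gives $p=1/8$.

An optimal prosecutor never lets a guilty defendant go, so he observes $y$ but never $h$. His optimal policy nevertheless depends on $h$ alone. Writing $\delta_y,\delta_h$ for the absolute differences between two tasks, Definition 3.1 becomes

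$$
\Gamma(\mathcal K)=\sup\ \min\Big\{\frac1{\delta_y^2+\delta_h^2},\ \frac{m\,\delta_h}{4+m\delta_y^2}\Big\}.
$$

On any square in the $(y,h)$ plane, however small, taking $\delta_y=0$ and $\delta_h=m^{-1/3}$ gives $\Gamma\asymp m^{2/3}$ as $m\to\infty$. No number of past tasks improves this exponent.

Now take the curve $y=h^b$ with $1\le b\le3/2$. There $\delta_y\ge\delta_h^b$, so the second term is at most $m^{1-1/(2b)}$. The pair $h=0$, $h=m^{-1/(2b)}$ makes both terms at least of this order. The optimal cost on the curve is thus $\widetilde\Theta(m^{1-1/(2b)})$, which covers every exponent from $1/2$ to $2/3$. One algorithm attains all of these rates, for large $T$, without knowing $b$.

## 6 Conclusion

For regular task families, we have identified what shared structure is worth to a sender with partial feedback. The answer is the counterfactual modulus, which is small when optimal play reveals the information needed to keep that play persuasive. A meta-learner realizes this value after $H\sqrt m$ tasks, and in general no sooner.

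Three questions remain. First, can the linear models of Corollary 4.2 be handled in polynomial time? Second, what replaces the modulus for families that are not regular, where near-optimal policies may offer cheap experiments and we prove only the upper bound? Third, what can be transferred when different tasks reach different parts of the MPP?

## Appendix A: Proofs for the Upper Bound

We first prove Lemmas A.1–A.5 and then Theorem 4.1.

### A.1 Occupancy Measure and Confidence Bounds

We use two immediate facts. For any two occupancy measures, $|q(c)-q'(c)|\le\|q-q'\|_1$. For fixed rewards, $U$ and $W$ are $1$-Lipschitz functions of $q$ in $\|\cdot\|_1$.

**Lemma A.1.** Let $v=\theta-\theta'$, and let $v^r$ be its receiver-reward part. For every $\phi$,

$$
\max\big\{\|q^{\theta,\phi}-q^{\theta',\phi}\|_1,\ |U_\theta(\phi)-U_{\theta'}(\phi)|\big\}\le L\sum_cq^{\theta',\phi}(c)|v_c|\le G\|v\|_{\theta',\phi},
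$$

$$
|W_\theta(\phi)-W_{\theta'}(\phi)|\le G\max\{\|v\|_{\theta',\phi},\|v^r\|_\infty\}\le G\|v\| .
$$

*Proof.* Replace the prior and transition kernels of $\theta'$ by those of $\theta$ one step at a time, starting from the last. Each replacement changes the law of the trajectory, in $\ell_1$, by the expected $\ell_1$ distance between the two kernels under $\theta'$. The two laws therefore differ by at most $\sum_c q^{\theta',\phi}(c)|v_c|$, summed over prior and transition coordinates. The same bound holds for each of the $L$ layer marginals.

Changing the rewards adds at most $\sum_cq^{\theta',\phi}(c)|v_c|$, summed over sender-reward coordinates, to the change in $U$. It adds at most $2L\|v^r\|_\infty$ to the change in $W$. Finally, $\sum_cq^{\theta',\phi}(c)|v_c|\le\sqrt D\|v\|_{\theta',\phi}$ by Cauchy–Schwarz. ∎

**Lemma A.2.** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration, with conditional means $\bar Y_j$. Each of the inequalities $\sum Y_j\le2\sum\bar Y_j+\ell$ and $\sum\bar Y_j\le2\sum Y_j+2\ell$ holds with probability at least $1-e^{-\ell}$.

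*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum(Y_j-2\bar Y_j)$ and $\exp\sum(\bar Y_j/2-Y_j)$ have mean at most $1$. Apply Markov's inequality. ∎

For episode $i$ of task $t$, put $e_i^2=4\sum_cq^{\theta^t,\phi_i^t}(c)\,b_{i,c}^2$.

**Lemma A.3.** With probability at least $1-4DmTe^{-\ell}$, the following hold in every task.

(a) Every confidence box contains $\theta^t$.

(b) If the first $n$ episodes use $\phi_0$, all later boxes have squared diameter at most $Q/n$.

(c) $\sum_ie_i^2\le Q$.

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound over tasks, coordinates and sample sizes. It fails with probability at most $2DmTe^{-2\ell}$.

For (b), generate $m$ episodes of $\phi_0$ in advance for each task, and let $n_c$ count the observations of $c$ in the first $n$ of them. If $pn\ge8\ell$, the Chernoff bound gives $n_c\ge pn/2$ except with probability $e^{-\ell}$. Outside an event of probability $DmTe^{-\ell}$, we therefore have $\max\{1,n_c\}\ge pn/(8\ell)$ for all $t,c,n$. Counts only increase, so the squared diameter $4\sum_cb_{i,c}^2$ is at most $32D\ell^2/(pn)=Q/n$.

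For (c), let $Y_i\in[0,D\ell]$ be the sum of $b_{i,c}^2$ over the coordinates observed in episode $i$. Its conditional mean is $e_i^2/4$, and $\sum_iY_i\le D\ell(2+\ln m)\le D\ell^2$. Lemma A.2 applied to $Y_i/(D\ell)$ gives $\sum_ie_i^2\le16D\ell^2\le Q$, except with probability $e^{-\ell}$ per task. ∎

### A.2 Bounds Within a Task

**Lemma A.4.** Let $(\mathcal K,\varepsilon,N)$ be admissible, let $\theta$ be the true task, and put $d=\operatorname{dist}(\theta,\mathcal K)$. On the event of Lemma A.3, each episode $i$ in Step 2 of Algorithm 1 satisfies

$$
W_\theta(\phi)\le\hat w+\Delta_i,\qquad \mathrm{OPT}(\theta)-U_\theta(\phi)\le\nu(\Delta_i-\hat w),\qquad \hat w\le L/\nu,
$$

where $\Delta_i=\dfrac{25GN}{m\varepsilon^2}(\varepsilon^2+e_i^2+d^2)$.

*Proof.* The penalty does not involve the policy, so $\phi$ maximizes $J^\nu_{\theta'}$. Thus $\phi\in\Phi(\theta')$. Also $J^\nu_{\theta'}(\phi)\ge\mathrm{OPT}(\theta')/\nu\ge0$, which gives $\hat w\le L/\nu$.

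Let $\vartheta\in\mathcal K$ be a nearest point to $\theta$. Write $e=e_i$, $r=\operatorname{dist}(\theta',\mathcal B_i)$, and

$$
\eta=\frac N{m\varepsilon^2}\ge\frac1\varepsilon,\qquad S_0=\varepsilon^2+e^2+d^2,\qquad S=S_0+r^2 .
$$

By the AM–GM inequality, $\varepsilon(e+r)\le S$, $\varepsilon(d+r)\le S$ and $2\varepsilon d\le S_0$.

*On-path errors.* Let $\theta+g$ be the point of $\mathcal B_i$ nearest to $\theta'$. By Lemma A.3 and Step 1 of the algorithm,

$$
\|g\|_{\theta,\phi}\le e,\qquad \|g\|^2\le\frac1{9N}\le\frac1{m\varepsilon}\le\varepsilon .
$$

Hence $\|\theta'-\theta\|_{\theta,\phi}\le e+r$, and Lemma A.1 gives

$$
\|q^{\theta',\phi}-q^{\theta,\phi}\|_1\le G(e+r),\qquad |U_{\theta'}(\phi)-U_\theta(\phi)|\le G(e+r)\le G\eta S.\tag{4}
$$

It follows that $\|g\|^2_{\theta',\phi}\le e^2+G(e+r)\|g\|^2\le e^2+GS$. Since $G\ge3$,

$$
\varepsilon^2+\|\vartheta-\theta'\|^2_{\theta',\phi}\le\varepsilon^2+3(d^2+e^2+GS+r^2)\le4GS .\tag{5}
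$$

*Unforeseen violation.* We claim that $W_\vartheta(\phi)-\hat w\le4G\eta S$. This is trivial if $\vartheta=\theta'$.

If $0<\|\vartheta-\theta'\|^2\le1/N$, the first term in Definition 3.1 is at least $N>\Gamma_\varepsilon(\mathcal K)$. The second term is therefore at most $N$. This reads $W_\vartheta(\phi)-\hat w\le\eta(\varepsilon^2+\|\vartheta-\theta'\|^2_{\theta',\phi})$, and (5) gives the claim.

Otherwise $\|g\|\le\|\vartheta-\theta'\|/3$. The inequality $\|\vartheta-\theta'\|\le d+\|g\|+r$ then gives $\|\vartheta-\theta'\|\le\frac32(d+r)\le\frac32\eta S$, and Lemma A.1 gives the claim.

As $|W_\theta(\phi)-W_\vartheta(\phi)|\le Gd\le G\eta S$, we conclude that

$$
W_\theta(\phi)\le\hat w+5G\eta S.\tag{6}
$$

*Optimism.* Let $J^\star_\theta$ be the maximum of $J^\nu_\theta$. By Lemma A.1, it is $2G$-Lipschitz in $\theta$. The algorithm could have chosen $\vartheta$, which is within $d$ of the box. Therefore

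$$
J^\nu_{\theta'}(\phi)-12G\eta r^2\ \ge\ J^\star_\vartheta-12G\eta d^2\ \ge\ J^\star_\theta-13G\eta S_0 .\tag{7}
$$

On the other hand, (4) and (6) give $J^\nu_{\theta'}(\phi)\le J^\nu_\theta(\phi)+6G\eta S\le J_\theta^\star+6G\eta S$. Comparing the two bounds yields $12r^2\le13S_0+6S$, so $S\le5S_0$.

The violation bound now follows from (6). For the regret, combine $\mathrm{OPT}(\theta)/\nu\le J^\star_\theta$ with (7) and (4):

$$
\frac{\mathrm{OPT}(\theta)-U_\theta(\phi)}\nu\le\frac{U_{\theta'}(\phi)-U_\theta(\phi)}\nu-\hat w+13G\eta S_0\le18G\eta S_0-\hat w .\qquad∎
$$

### A.3 Bounds Across Tasks

**Lemma A.5.** Fix an expert $(\mathcal K^\star,\varepsilon^\star)$ of some level $N^\star$ with $\rho(\mathcal K^\star)\le2\varepsilon^\star$. With probability at least $1-1/m$, the event of Lemma A.3 holds and $N_t\le N^\star$ for all $t$. On the same event, for each level $N$, both $\sum\Delta_i$ and the number of episodes spent in Step 1 of Algorithm 1, totalled over the tasks with $N_t=N$, are at most $B_N/2$.

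*Proof.* We work on the event of Lemma A.3 and use Lemma A.2 three times. The total failure probability is at most $7DmTe^{-\ell}\le1/m$.

*The audit.* Consider a family at distance $d$ from $\theta^t$. Its distance from the audit box lies between $d-\sqrt{Q/n_t}$ and $d$. Rejection thus implies $n_td^2\ge1$, and is implied by $n_td^2\ge4Q$. Since $\min\{m,n_0/\xi_t\}\le n_t\le2n_0/\xi_t$, we get

$$
\mathbf 1\{\xi_t\le\psi(d)\}\le Z_t\le\mathbf 1\{\xi_t\le2n_0d^2\},\qquad
\psi(d)=\min\Big\{1,\frac{n_0d^2}{4Q}\Big\}\mathbf 1\Big\{d^2\ge\frac{4Q}m\Big\}.\tag{8}
$$

Define the loss of an expert as $z_t(\mathcal K,\varepsilon)=(\varepsilon_0/\varepsilon)^2Z_t(\mathcal K)\in[0,1]$.

*The level stays low.* By (8), the losses of the fixed expert are dominated by independent variables in $[0,1]$ whose means sum to at most

$$
(\varepsilon_0/\varepsilon^\star)^2\cdot2n_0T\rho(\mathcal K^\star)^2\le8n_0\varepsilon_0^2T=8H_0 .
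$$

By Lemma A.2, its total loss is at most $16H_0+\ell$. Hence $N_t\le N^\star$ throughout.

*The sampled families fit.* Weights only decrease, so each level is used on an interval of tasks. There are at most $\ell$ levels and at most $\ell$ resolutions, so $|\mathcal G_N|\le2\ell e^H$.

Let $\bar z_t$ be the weighted mean of $z_t$ over $\mathcal G_{N_t}$. Task $t$ multiplies the total weight of this level by at most $1-\bar z_t/2$. After the last task that uses a level, its total weight is still at least $e^{-16H_0-\ell-1}$. Over the tasks of one level, using $\ell\ge11$ and $H_0\ge H\ge1$, we obtain

$$
\sum\bar z_t\le2\big(\ln(2\ell)+H+16H_0+\ell+1\big)\le8\ell H_0 .
$$

Given the past, the draw of the expert is independent of the audit. Conditioning first on the audit, Lemma A.2 gives

$$
\sum_{t\le T}z_t(\mathcal K_t,\varepsilon_t)\le16\ell^2H_0+\ell\le17\ell^2H_0 .
$$

Let $d_t=\operatorname{dist}(\theta^t,\mathcal K_t)$. Conditioning instead on the expert first, $(\varepsilon_0/\varepsilon_t)^2\mathbf 1\{\xi_t\le\psi(d_t)\}$ has mean $(\varepsilon_0/\varepsilon_t)^2\psi(d_t)$. By Lemma A.2 and (8), these means sum to at most $35\ell^2H_0$. Since $H_0=n_0\varepsilon_0^2T$,

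$$
\sum_{t\le T}\frac{Z_t(\mathcal K_t)+\psi(d_t)}{n_0\varepsilon_t^2}\le52\,\ell^2T .\tag{9}
$$

*Adding up.* Suppose that task $t$ runs Algorithm 1 on $(\mathcal K,\varepsilon,N)$, and lies at distance $d$ from $\mathcal K$. By Lemma A.3(c) and $m\varepsilon^2\ge1$, both $\sum_i\Delta_i$ and the length of Step 1 are at most

$$
E_t=25GN(1+Q+d^2/\varepsilon^2).
$$

If $\mathcal K_t$ is not rejected, then $\psi(d_t)<1$ by (8). Hence $d_t^2\le4Q/m+4Q\psi(d_t)/n_0$.

If it is rejected, the family used is $\Theta$, so $d=0$ and $E_t\le100G^2Qm^{2/3}$. Here $m^{2/3}\le\varepsilon_t^{-2}\le N_t/(n_0\varepsilon_t^2)$, because $N_t\ge m\varepsilon_t\ge n_0$.

In both cases,

$$
E_t\le150\,G^2QN_t\Big(1+\frac{Z_t(\mathcal K_t)+\psi(d_t)}{n_0\varepsilon_t^2}\Big).
$$

By (9), the sum over the tasks with $N_t=N$ is at most $150\cdot53\,G^2Q\ell^2NT\le B_N/2$. ∎

### A.4 Regret and Violation Bounds

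*Proof of Theorem 4.1.* Let $C$ be the minimum appearing in the theorem. We first find an expert to which Lemma A.5 applies, with $N^\star\le8GC$.

If $C\ge m^{2/3}/2$, take $(\Theta,\varepsilon_0)$ at the top level. This includes the case $H>T$.

Otherwise $C=m\varepsilon+\Gamma_\varepsilon(\mathcal K)$ and $\varepsilon<m^{-1/3}/2$. Round $\varepsilon$ up to a grid value $\varepsilon^\star\le2\varepsilon$. By (1), $(\mathcal K,\varepsilon^\star,N^\star)$ is admissible for some level $N^\star\le8C$. By maximality, that level has an expert $(\mathcal K^\star,\varepsilon^\star)$ with $\mathcal K^\star$ within Hausdorff distance $m^{-1/2}$ of $\mathcal K$. It satisfies $\rho(\mathcal K^\star)\le\rho(\mathcal K)+m^{-1/2}\le2\varepsilon^\star$.

Now work on the event of Lemma A.5. Fix a level $N$, and let sums run over all episodes in Step 2 of Algorithm 1 during the tasks of that level.

*Violation.* Once $\nu\ge Lm$, all further planned violations total at most $mT\cdot L/\nu\le T<B_N$, so the price stops rising. At most $\ell$ prices are therefore used, each with total planned violation at most $B_N+L$. By Lemma A.4, the total violation is at most $\ell(B_N+L)+B_N/2$.

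*Regret.* Let $\bar\nu$ be the final price of the level. By Lemma A.4, the total regret is at most

$$
\sum\nu_i\Delta_i-\sum\nu_i\hat w_i\ \le\ \bar\nu B_N/2-\sum\nu_i\hat w_i .
$$

If $\bar\nu=\beta$, this is at most $\beta B_N/2$. Otherwise the planned violations at price $\bar\nu/2$ total at least $B_N$, and the right side is at most $0$.

*Other episodes.* An episode of $\phi_0$ adds at most $L$ to either metric. Step 1 of Algorithm 1 uses at most $B_N/2$ such episodes per level. Each audit has expected length at most $1+n_0(1+\ln m)\le\ell N^\star$. The failure event adds at most $LT$ to either expected total.

Since $\sum_{N\le N^\star}B_N\le2B_{N^\star}$, dividing by $T$ gives

$$
\max\{R_m^T,V_m^T\}=O\big((\beta+L+\ell)\,G^3Q\ell^2\big)\cdot C .\qquad∎
$$

## Appendix B: Proofs for the Lower Bounds

We use the following consequence of Pinsker's inequality. Suppose that $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/2$, and that $F_0,F_1\ge0$ satisfy $F_0+F_1\ge\kappa$ pointwise. Then

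$$
\mathbb E_0F_0+\mathbb E_1F_1\ge\kappa/2 .\tag{10}
$$

To see this, integrate against $\min\{\mathbb P_0,\mathbb P_1\}$, which has mass at least $1/2$.

### B.1 Proof of Lemma 3.1

Fix $P,\mu,u^r$. The occupancy measures form a polytope, and $\mathrm{OPT}$ is the value of a linear program on it. The solution is unique for every $u^s$ outside finitely many hyperplanes.

Take such a task. By linear programming duality, $\mathrm{OPT}-U+\nu_0W\ge0$ on the polytope for some $\nu_0\ge0$. The convex piecewise linear function $\mathrm{OPT}-U+(\nu_0+1)W$ then vanishes only at $q^\star_\theta$. It is therefore at least a positive multiple of $\|q-q_\theta^\star\|_1$, so (2) holds for all large $\beta$.

Let $\beta(\theta)$ be the infimum of the $\beta\ge2$ for which (2) holds. It is finite almost everywhere, and it is semialgebraic by the Tarski–Seidenberg theorem. By cell decomposition, it is finite and continuous outside a closed set of lower dimension. Add the relative boundary of $\Theta$ to this set. On a compact family that avoids the union, $\beta(\theta)$ is bounded, and every coordinate that varies on $\Theta$ is bounded away from $0$ and $1$. This gives regularity, and Assumption 2.1 holds for the uniform policy. ∎

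### B.2 Proof of Theorem 3.1

Since $V_m^T\ge0$, we may assume that $N:=\Gamma(\mathcal K)/2\ge1280\,G\beta^3\sqrt m$. Choose $\theta_0,\theta_1\in\mathcal K$ and $\phi^\star\in\Phi(\theta_0)$ for which both terms in Definition 3.1 are at least $N$.

For some $\nu\ge\beta$ we have $U_{\theta_0}(\phi^\star)-\nu W_{\theta_0}(\phi^\star)\ge\mathrm{OPT}(\theta_0)$. By (2), $q^{\theta_0,\phi^\star}=q^\star_{\theta_0}$, and so $W_{\theta_0}(\phi^\star)=0$. Put $v=\theta_1-\theta_0$, $s=\|v\|_{\theta_0,\phi^\star}$ and $w=W_{\theta_1}(\phi^\star)$. Then

$$
\|v\|^2\le\frac1N\le1,\qquad w\ge\frac Nm(1+ms^2)\ge\frac{2Ns}{\sqrt m}\ge4Gs .
$$

*No policy is good for both tasks.* Let $f(\phi)=\|q^{\theta_0,\phi}-q^\star_{\theta_0}\|_1$. Since $q^{\theta_0,\phi}(c)\le q^{\theta_0,\phi^\star}(c)+f(\phi)$, Lemma A.1 gives

$$
\|q^{\theta_1,\phi}-q^{\theta_0,\phi}\|_1\le Gs+Gf(\phi).
$$

Apply this to $\phi$ and to $\phi^\star$. The triangle inequality yields $\|q^{\theta_1,\phi}-q^{\theta_1,\phi^\star}\|_1\le2Gs+2Gf(\phi)$. Hence, for every $\phi$,

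$$
2Gf(\phi)+W_{\theta_1}(\phi)\ge w-2Gs\ge w/2 .\tag{11}
$$

*The tasks are costly to tell apart.* Draw tasks i.i.d. and uniformly from $\{\theta_0,\theta_1\}$, and fix $t$. Let

$$
n=\Big\lfloor\frac m{16\beta(1+ms^2)}\Big\rfloor .
$$

We have $m/(1+ms^2)\ge N/w\ge N/L\ge16\beta$, so $n\ge1$ and $nw\ge N/(32\beta)$.

Let $\mathbb P_j$ be the law of the history through episode $n$ of task $t$, given $\theta^t=\theta_j$. Earlier tasks have the same law under both. Let $R_j,V_j$ be the expected regret and violation over the whole of task $t$, given $\theta^t=\theta_j$, and put $F=\mathbb E_0\sum_{i\le n}f(\phi_i^t)$.

We bound the KL divergence of each observation by its $\chi^2$ divergence. The chain rule and Definition 3.2(ii) give

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2\beta\,\mathbb E_0\sum_{i\le n}\|v\|^2_{\theta_0,\phi_i^t}\le2\beta\big(ns^2+F\|v\|^2\big)\le\frac18+\frac{2\beta F}N .
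$$

Either $F\ge N/(16\beta)$, or the divergence is at most $1/4$. In the second case, (10) and (11) give $2GF+V_1\ge nw/4$. In both cases,

$$
2GF+V_1\ge\frac N{128\beta}.
$$

By (2), $F\le\beta(R_0+\beta V_0)$ and $R_1+\beta V_1\ge0$. The expected regret and violation of task $t$ are $(R_0+R_1)/2$ and $(V_0+V_1)/2$. Averaging over $t$ therefore gives

$$
4G\beta(R_m^T+\beta V_m^T)+2V_m^T\ge\frac N{128\beta}.
$$

The left side is at most $10G\beta^2\max\{R_m^T,V_m^T\}$, which proves the theorem. ∎

### B.3 Proof of Theorem 4.2

We use the tasks of Section 5 with Bernoulli rewards. Let $n=m\lfloor T/H\rfloor\ge mT/(2H)$ and $\delta=n^{-1/3}/8$. For $\tau\in\{0,1\}^H$, define

$$
\mathcal K_\tau=\big\{\theta\big(j/(8H),\,\tau_j\delta\big):j\in[H]\big\}.
$$

Distinct members are at least $1/(8H)$ apart, so $\Gamma_\varepsilon(\mathcal K_\tau)\le64H^2\le64\sqrt m$. The task sequence cycles through $j=1,\dots,H$, so each member is played for at least $n$ episodes.

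Let $C_j(\tau)$ be the expected sum of the right side of (3) over the episodes of member $j$. Suppose that $\tau$ and $\tau'$ differ only in coordinate $j$. The two experiments differ only in the receiver's reward when a guilty defendant is acquitted in these episodes. If $F$ is the expected number of such acquittals under $\tau$, the KL divergence between the full histories is at most $6\delta^2F$.

If $F\ge1/(12\delta^2)$, then $C_j(\tau)\ge\frac38F\ge1/(32\delta^2)$. Otherwise (10) applies, and $|\chi-\chi_0|+|\chi-\chi_\delta|\ge\delta/2$ in each episode. Hence

$$
C_j(\tau)+C_j(\tau')\ge\min\Big\{\frac1{32\delta^2},\ \frac{n\delta}8\Big\}.\tag{12}
$$

For our choice of $\delta$, the right side equals $n^{2/3}/64$. Averaging over $\tau$ and summing over $j$, some $\tau$ has $T(R_m^T+2V_m^T)\ge Hn^{2/3}/128$. The theorem follows because $3\cdot128\cdot2^{2/3}<610$. ∎

## Appendix C: Proofs of the Corollaries

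All three proofs use one observation. Suppose that $W_\theta(\phi)-W_{\theta'}(\phi)\le\Lambda\|\theta-\theta'\|_{\theta',\phi}$ for all $\theta,\theta'\in\mathcal K$ and $\phi\in\Phi(\theta')$. Since $s/(1+s^2/\varepsilon^2)\le\varepsilon/2$ for all $s\ge0$,

$$
\Gamma_\varepsilon(\mathcal K)\le\Lambda m\varepsilon/2 .\tag{13}
$$

*Proof of Corollary 4.1.* Let $\mathfrak F$ consist of the families $\mathcal K_u=\{\theta\in\Theta:u^r=u\}$. The Hausdorff distance between $\mathcal K_u$ and $\mathcal K_{u'}$ is $\|u-u'\|$, so $H=O(D\ln(Dm))$. We have $\rho(\mathcal K_{\bar u^r})\le\iota$. By Lemma A.1, (13) holds with $\Lambda=G$. Theorem 4.1 gives the upper bound.

For the lower bound, it suffices to force each of three terms separately.

- Theorem 4.2 with $H=1$ forces $\Omega(m^{2/3}T^{-1/3})$ on identical tasks.
- Give task $t$ the parameters $\theta(0,\tau_t\delta)$, where $\tau\in\{0,1\}^T$ and $\delta=\min\{\iota,m^{-1/3}\}/8$. The variance is at most $\iota^2$. The proof of (12) applies to each task with $n=m$, and forces cost $\Omega(m\delta)=\Omega(\min\{\iota m,m^{2/3}\})$.
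- Take $u^r\equiv1/2$, so that every policy is persuasive. Give the two actions Bernoulli sender rewards with means $1/2$ and $1/2+c/\sqrt m$, in an independent uniformly random order in each task. For a small constant $c$, this two-armed bandit forces regret $\Omega(\sqrt m)$ per task (Auer et al., 2002, proof of Theorem 5.1). ∎

*Proof of Corollary 4.2.* Let $\mathfrak F$ consist of all families of the stated form. Their parameters $(\theta_0,M)$ have entries in $[-1,1]$, so $H=O(|\Omega|D\ln(Dm))$. For almost every choice of the receiver rows, each of the finitely many matrices $M_\pi$ has rank $k$, so $\sigma>0$.

Given $\phi$, choose $\pi(\omega)$ with $\phi(\pi(\omega)|x_0,\omega)\ge1/|A|$. Assumption 2.1 gives $\mu(\omega|x_0)\ge p$. For $v=Mz$, we then have

$$
\|v\|^2_{\theta',\phi}\ge\frac p{|A|}\|M_\pi z\|^2\ge\frac{p\,\sigma^2}{|A|}\|z\|^2,\qquad \|v^r\|_\infty\le\sqrt k\,\|z\| .
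$$

By Lemma A.1, (13) holds with $\Lambda=G(1+\sqrt{k|A|/p}/\sigma)$. Apply Theorem 4.1 with $\rho=0$. ∎

*Proof of Corollary 4.3.* Label any two tasks of $\mathcal K$ so that $\mathrm{OPT}(\theta)\le\mathrm{OPT}(\theta')$. Take $\phi\in\Phi(\theta')$ and put $s=\|\theta-\theta'\|_{\theta',\phi}$. By Lemma A.1, $\mathrm{OPT}(\theta)-U_\theta(\phi)\le Gs$ and $\|q^{\theta,\phi}-q^\star_{\theta'}\|_1\le Gs$. Together with (2), this gives

$$
\|q^\star_\theta-q^\star_{\theta'}\|_1\le(1+\beta)Gs+\beta^2W_\theta(\phi).\tag{14}
$$

Since $W_\theta(\phi)\le G\|\theta-\theta'\|$, the map $\theta\mapsto q^\star_\theta$ is Lipschitz on $\mathcal K$. Let $\Pi$ be the projection onto the on-path coordinates. By compactness and the common support, $\|v\|_{\theta',\phi}$ and $\|\Pi v\|$ are within a constant factor of each other, uniformly over $\theta'\in\mathcal K$ and $\phi\in\Phi(\theta')$.

Suppose first that $q_\theta^\star=f(\Pi\theta)$ for some function $f$. Let $\mathcal L$ be the direction space of $\mathcal K$, and let $\Pi^\dagger:\Pi\mathcal L\to\mathcal L$ be a linear right inverse of $\Pi$. Every relative interior point of $\Pi\mathcal K$ has the form $\Pi\theta$ with $\theta$ in the relative interior of $\mathcal K$. For small $z\in\Pi\mathcal L$, we have $f(\Pi\theta+z)=q^\star_{\theta+\Pi^\dagger z}$. So $f$ is locally Lipschitz on the relative interior, with a uniform constant. By convexity and continuity, $\|q^\star_\theta-q^\star_{\theta'}\|_1=O(\|\Pi(\theta-\theta')\|)$ on all of $\mathcal K$. For any $\theta,\theta'\in\mathcal K$ and $\phi\in\Phi(\theta')$, it follows that

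$$
W_\theta(\phi)\le\|q^{\theta,\phi}-q^\star_{\theta'}\|_1+\|q^\star_{\theta'}-q^\star_\theta\|_1=O(\|\theta-\theta'\|_{\theta',\phi}).
$$

Then (13) gives $\Gamma(\mathcal K)=O(\sqrt m)$.

Otherwise, two tasks with the same projection have optimal occupancy measures at some distance $\kappa>0$. Cut the segment between them into $n=\lceil m^{1/3}\rceil$ equal pieces. The endpoints of some piece have optimal occupancy measures at least $\kappa/n$ apart. These endpoints are at distance at most $\sqrt D/n$, and they have $s=0$. By (14), $W_\theta(\phi)\ge\kappa/(\beta^2n)$. Therefore

$$
\Gamma(\mathcal K)\ge\min\Big\{\frac{n^2}D,\ \frac{m\kappa}{\beta^2n}\Big\}=\Omega(m^{2/3}),
$$

and (1) gives the matching upper bound. ∎
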